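# The trade-off between measurements and runtime in nonuniform compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stable recovery of an approximately $k$-sparse vector of length $N$ needs $\Omega(k\log(N/k))$ linear measurements, and the same quantity has been treated as a lower bound on runtime. We show that it is not one when the recovery algorithm has random access to the measurements, unit-cost arithmetic and rounding, and precomputed tables. With $O(Bk\log(N/k))$ non-adaptive measurements, where $4\le B\le N/k$, the optimal runtime in the nonuniform model is $\Theta(k\log(N/k)/\log B)$, provided that $\log B=O(\log(N/k)/\log\log N)$. The lower bound holds for every $\ell_p/\ell_q$ error guarantee. Binary matrices attain it when also $\log B=O(\sqrt{\log 2k})$. The same method shows that $\Omega(\log(N/k)/\log B)$ nonzero entries are needed in some column of the matrix.**

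## I. Introduction

### A. Context

A compressed sensing scheme consists of a random matrix $\mathcal M\in\mathbb R^{m\times N}$ and an algorithm that computes an approximation $\widehat{\mathbf x}$ to $\mathbf x\in\mathbb R^N$ from the sketch $\mathbf y=\mathcal M\mathbf x$. Let $\mathbf x_k$ be a best $k$-term approximation to $\mathbf x$, and fix $1\le q\le p$ and $C\ge1$. The scheme has a *nonuniform $\ell_p/\ell_q$ guarantee* if, for each fixed $\mathbf x$, with probability at least $1/2$,

$$\|\mathbf x-\widehat{\mathbf x}\|_p\le Ck^{1/p-1/q}\|\mathbf x-\mathbf x_k\|_q.\tag{1}$$

The $\ell_1/\ell_1$, $\ell_2/\ell_1$ and $\ell_2/\ell_2$ guarantees all require $m=\Omega(k\log(N/k))$ [3], [4]. Lau and Jedwab [1], building on Iwen [2], take this to bound the runtime as well, and ask whether one scheme can meet both bounds.

The step from measurements to runtime assumes that the algorithm reads a constant fraction of the sketch. An algorithm can instead use the entries it has seen to choose which entry to read next, even though the matrix was fixed in advance. We therefore ask for the optimal runtime as a function of $m$.

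**Model of computation.** The sketch is held in random-access memory. Our lower bounds on runtime count only the entries read, and permit arbitrary measurable computation. Our upper bounds charge one unit for each:

- read of an entry;
- real arithmetic operation or comparison;
- standard operation on $O(\log N)$-bit words;
- rounding of a real number to such a word.

They use tables that depend only on the parameters and are computed deterministically beforehand. Our speedups concern this model, and do not apply if bit operations or transmission of the whole sketch are charged.

### B. Related Work

Gilbert, Li, Porat and Strauss [5] combined $O(k\log(N/k))$ measurements with sublinear runtime, and Nakos and Song [6] reduced that runtime to $O(k\log^2(N/k))$. The binary schemes of [1], [2] reach $O(k\log k\cdot\log N)$ for both quantities. Runtime $O(k)$ is known for exactly sparse vectors and for certain random noise [7], but these results do not give (1).

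If each measurement may be designed after seeing the previous ones, then $O(k\log\log(N/k))$ measurements suffice, as shown by Indyk, Price and Woodruff [8]. Also, $\Omega(\log\log N)$ are needed for $\ell_2/\ell_2$ recovery with $k=1$ [9]. Lower bounds for choosing rows adaptively from a fixed matrix are known for the Fourier matrix [10] and, under measurement noise, for restricted isometry ensembles [11]. Our lower bound applies to every matrix.

Lower bounds on column sparsity are known for restricted isometries [12], and lower bounds on update time for some streaming algorithms [13]. As noted in [6], these do not cover nonuniform recovery with constant failure probability.

### C. Our Contributions

We prove (Theorem 1) that every scheme satisfying (1) and reading $t$ of its $m$ measurements has

$$t\log(em/t)=\Omega(k\log(N/k)).$$

We construct a scheme (Theorem 2) whose runtime matches this bound for $m=O(Bk\log(N/k))$, whenever $4\le B\le N/k$ and $\log B=O(\log(N/k)/\log\log N)$. Two cases are of particular interest.

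- For constant $B$ and $k\le N/\log N$, both the measurement count and the optimal runtime are $\Theta(k\log(N/k))$. This answers the question of [1] in that range.
- For $k\le N^{1-\xi}$ and $m=O(k\log^cN)$, with constants $\xi>0$ and $c>1$, the optimal runtime is $\Theta(k\log N/\log\log N)$. This is asymptotically smaller than the number of measurements that any scheme must take.

A first variant (Theorem 3) obtains the optimal runtime with a binary matrix when also $\log B=O(\sqrt{\log2k})$. This covers the first case, and covers the second when $k\ge2^{(\log\log N)^2}$. A second variant (Theorem 4) bounds column sparsity from below. It shows that the column sparsity $O(\log(N/k))$ of [6] is optimal among measurement-optimal schemes.

| Source | Measurements | Runtime | Guarantee |
|---|---|---|---|
| [5] | $O(k\log(N/k))$ | $k\,\mathrm{polylog}\,N$ | $\ell_2/\ell_2$ |
| [6] | $O(k\log(N/k))$ | $O(k\log^2(N/k))$ | $\ell_2/\ell_2$ |
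| [1], [2] | $O(k\log k\cdot\log N)$ | $O(k\log k\cdot\log N)$ | $\ell_2/\ell_1$ |
| Theorem 1 | $O(Bk\log(N/k))$ | $\Omega\big(\frac{k\log(N/k)}{\log B}\big)$ | any $\ell_p/\ell_q$ |
| Theorem 2 | $O(Bk\log(N/k))$ | $O\big(\frac{k\log(N/k)}{\log B}+k\log\log N\big)$ | $\ell_2/\ell_2$ |

TABLE I. Results in the nonuniform model, with $4\le B\le N/k$.

## II. Ingredients of the Proofs

Throughout, $1\le k\le N/4$ and $[N]=\{0,\dots,N-1\}$. The base of $\log$ is 2. Entropy $H$, differential entropy $h$ and mutual information $I$ use natural logarithms; see [14] for their standard properties. We write $\mathcal M_T$ for the submatrix with row set $T$. Complex matrices are covered by separating real and imaginary parts.

### A. Lévy Vectors

Let $L_\tau$ be the law of $\tau^2/\zeta^2$, where $\zeta$ is standard normal. This is the positive stable law of index $1/2$, and $L_a*L_b=L_{a+b}$ [15]. From the normal density,

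$$\frac{\tau}{2\sqrt u}\le L_\tau\big((u,\infty)\big)\le\frac{\tau}{\sqrt u},\tag{2}$$

where the left inequality assumes $\tau/\sqrt u\le1/2$. An *$L_\tau$ vector* has $N$ independent entries of law $L_\tau$.

**Lemma 1.** *Let $U$ and $V$ be independent $L_a$ and $L_b$ vectors, and let $\mathcal A$ be a real matrix of rank $r$. Then*
$$I(U;\mathcal A(U+V))=2r\ln(1+a/b).$$

*Proof.* Delete dependent rows. The vector $\mathcal AV$ has a bounded density, because the contribution of $r$ independent columns has one. It also has a finite logarithmic moment, so $h(\mathcal AV)$ is finite. The mutual information equals $h(\mathcal A(U+V))-h(\mathcal AV)$, and $U+V$ has the law of $(1+a/b)^2V$. ∎

### B. Layers and Digit Tests

For the constructions, pad $\mathbf x$ with zeros so that $N=2^\nu$. We use two kinds of random function, each specified by $O(\log N)$ bits and evaluated in constant time.

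- A *hash* is the permutation $\pi(n)=an\bmod N$, with $a\in[N]$ a uniformly random odd number. We regard $\pi(n)$ as a string of $\nu$ bits, most significant first, followed by zeros. For $n\ne n'$, the first $\ell$ bits of $\pi(n)$ and $\pi(n')$ agree with probability at most $2^{1-\ell}$ [16].
- A *sign function* $\sigma:[N]\to\{\pm1\}$ is given by the leading bit of $a'n+a''\bmod N$, with $a',a''$ uniform in $[N]$. Its values are uniform and pairwise independent [17].

**Definition 1.** *The* cell *of a string $u\in\{0,1\}^\ell$ is the set of $n$ for which $\pi(n)$ begins with $u$. The* layer *of depth $\ell$ with weights $w:[N]\to\mathbb Z$ is the $2^\ell\times N$ matrix whose row $u$ equals $w$ on the cell of $u$ and is zero elsewhere.*

**Definition 2.** *A* digit test *for $v:[N]\to[2^b]$ consists of two layers of equal depth, with weights $\sigma$ and $\sigma v$. If their measurements on a cell are $y_0$ and $y_1$, its* result *on that cell is the element of $[2^b]$ nearest to $y_1/y_0$, or $0$ if $y_0=0$.*

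This ratio test comes from [8].

**Lemma 2.** *Fix $\pi$, a vector $\mathbf r$, and an index $n$ with $r_n\ne0$. Let $E$ be the sum of $r_{n'}^2/r_n^2$ over the other indices $n'$ in the cell of $n$. Applied to $\mathbf r$, the test has result $v(n)$ on this cell except with probability at most $20\cdot4^bE$.*

*Proof.* The second moments of $y_0-\sigma(n)r_n$ and $y_1-v(n)y_0$ are at most $Er_n^2$ and $4^bEr_n^2$. By Chebyshev's inequality, their magnitudes are less than $|r_n|/2$ and $|r_n|/4$ except with probability at most $4E+16\cdot4^bE$. In that case $|y_1/y_0-v(n)|<1/2$. ∎

## III. Main Results

### A. Overview of Techniques

For the lower bound we take $\mathbf x=X+W$, where $X$ and $W$ are independent Lévy vectors. Recovery must reveal $\Omega(k\log(N/k))-O(k)$ information about $X$, while by Lemma 1 any *fixed* $t$ rows reveal only $O(t)$. Stability of the law plays the role of the geometric superposition of signals in [3].

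The difficulty is that the rows read depend on the noise $W$. We handle this by adding two further Lévy vectors after the rows have been chosen. The first is so small that even all $m$ rows barely detect it. The second is so large that it hides $X$ from all $m$ rows. Passing from the first to the second costs only $O(t\log(em/t))$ information, because both are independent of the rows read.

For the upper bound, the matrix contains every measurement that the first few steps of the adaptive search in [8] could request. These steps confine a large entry to a cell with about $1/B$ of the original noise energy. Each subsequent read then yields $\Omega(\log B)$ bits of its index. We place this search in the iterative framework of [5], with short codes as in [5] and a rapidly decreasing sparsity as in [8]. Small cells also make it cheap to subtract entries found earlier.

### B. Lower Bound

Set $\tau=k/(8N)$ and $\lambda=(768C)^2$. Let $X,W$ be independent $L_\tau$ vectors, and let $\mathbf x=X+W$.

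**Lemma 3.** *Fix $\mathcal M\in\mathbb R^{m\times N}$, and let $T$ be a set of $t\ge1$ rows determined by $(X,W)$. Then*
$$I(X;T,\mathcal M_T\mathbf x)\le8t\ln(em/t).$$

*Proof.* Put $s=m/t$, so that $H(T)\le\ln\binom mt\le t\ln(es)$. Let $G$ and $G'$ be $L_{\tau/s}$ and $L_{s\tau}$ vectors, independent of each other and of $(X,W)$. Define
$$Y=\mathcal M_T\mathbf x,\qquad Y'=\mathcal M_T(\mathbf x+G),\qquad Y''=\mathcal M_T(\mathbf x+G+G').$$

The pair $(T,Y)$ is a function of $(T,Y',G)$. The chain rule therefore gives
$$I(X;T,Y)\le I(X;T,Y')+I(G;X,T,Y').$$
Now $Y'$ is a function of $X$, $T$ and $\mathcal M(W+G)$, and $X$ is independent of $(W,G)$. By Lemma 1,
$$I(G;X,T,Y')\le H(T)+I(G;\mathcal M(W+G))\le H(T)+2m\ln(1+1/s)\le H(T)+2t.$$

In the same way,
$$I(X;T,Y')\le I(X;T,Y'')+I(G';X,T,Y'').$$
Conditioning on $(X,W)$ fixes $T$ and leaves the law of $(G,G')$ unchanged. Lemma 1, applied to $\mathcal M_T$, gives
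$$I(G';X,T,Y'')\le I(G';Y''\mid X,W)\le2t\ln(1+s^2).$$

Finally, $W+G+G'$ is a Lévy vector with parameter at least $s\tau$, so
$$I(X;T,Y'')\le H(T)+I(X;\mathcal M(X+W+G+G'))\le H(T)+2t.$$
The total is at most $2t\ln(es)+4t+2t\ln(2s^2)\le8t\ln(es)$. ∎

**Lemma 4.** *Let $S\subseteq[N]$ be random, with the pairs $(x_n,\mathbf 1_{n\in S})$ independent and identically distributed. Suppose that $x_n>\lambda$ for $n\in S$, and that $\mu=\Pr(n\in S)$ lies in $[\tau/(2\sqrt\lambda),\tau]$. For any scheme with guarantee (1), its random choices can be fixed so that*
$$I(S;\widehat{\mathbf x})\ge\frac{k\ln(N/k)}{10^5C}-2k.$$

*Proof.* Let $F=\sum_n\min(x_n,1)$. By (2), $\mathbb EF\le4\tau N=k/2$. Applying Markov's inequality to the coordinates other than $n$ gives
$$\Pr(n\in S,\ F<k+1)\ge\mu/2.$$
Let $\mathcal E$ be the event that $F<k+1$ and (1) holds. The scheme's choices are independent of $(\mathbf x,S)$, so $\mathbb E(|S|\mathbf 1_{\mathcal E})\ge N\mu/4$.

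On $\mathcal E$, at most $k$ entries of $\mathbf x$ exceed 1, and the others sum to at most $2k$. Hence $\|\mathbf x-\mathbf x_k\|_q\le(2k)^{1/q}$ and $\|\mathbf x-\widehat{\mathbf x}\|_p\le2Ck^{1/p}$. It follows that at most $6Ck/\lambda\le k$ coordinates have error greater than $\lambda/3$.

Let $\widehat S=\{n:\widehat x_n>2\lambda/3\}$, replaced by the empty set if it has more than $2k$ elements. On $\mathcal E$ no replacement occurs, and $|S\setminus\widehat S|\le6Ck/\lambda$. Therefore
$$\mathbb E|S\cap\widehat S|\ge\frac{k}{64\sqrt\lambda}-\frac{6Ck}{\lambda}=\frac{k}{128\sqrt\lambda}\ge\frac{k}{10^5C}.$$
Fix the scheme's choices so that this inequality holds.

Put $\phi=|S\cap\widehat S|\ln(N/k)$. If $S$ and $\widehat S$ were independent with the same marginals, the mean of $e^\phi$ would be at most $(1+\mu N/k)^{2k}\le e^{2k}$. The Donsker–Varadhan inequality now gives $I(S;\widehat S)\ge\mathbb E\phi-2k$. ∎

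**Theorem 1.** *Suppose a scheme with a nonuniform $\ell_p/\ell_q$ guarantee takes $m$ measurements and reads at most $t\le m$ of them. Then*
$$t\ln\frac{em}{t}\ge\frac{k\ln(N/k)}{10^6C}.\tag{3}$$
*In particular, for fixed $C$, if $B\ge4$ and $m\le Bk\log(N/k)$, then $t=\Omega(k\log(N/k)/\log B)$.*

*Proof.* We may assume that exactly $t$ entries are read, forming a set $T$. Once the scheme's choices are fixed, its output is a function of $(T,\mathcal M_T\mathbf x)$.

First, $t\ge k$. Indeed, (1) requires exact recovery of a Gaussian vector supported on $k$ fixed coordinates. Given any fixed set of fewer than $k$ measurements, this vector has an atomless conditional law. There are finitely many such sets, so the probability of exact recovery would be zero.

Now take $\mathbf x=X+W$ and $S=\{n:X_n>\lambda\}$. By (2), Lemma 4 applies. Together with Lemma 3 it gives
$$8t\ln(em/t)+2k\ge k\ln(N/k)/(10^5C).$$
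Since $k\le t\ln(em/t)$, we obtain (3). For the last statement, write $t=k\log(N/k)/u$. Then (3) gives $u=O(\ln(eBu))$, so $u=O(\log B)$. ∎

### C. Recovery Algorithm: Identification, Estimation, Pruning

Let $4\le B\le N/k$ and $b=\max(4,\lfloor(\log B)/4\rfloor)$. For a sufficiently small absolute constant $\delta_0>0$, set
$$\delta_{i+1}=\delta_i^{8/7},\qquad k_i=k(\delta_i/\delta_0)^7,\qquad\beta_i=4b+i.$$
Thus $k_{i+1}=\delta_ik_i$. There is one round for each $i\ge0$ with $k_i\ge1$, giving $O(\log\log4k)$ rounds. Let $K_i$ and $K_i'$ be the least powers of 2 that are at least $k_i/\delta_i^3$ and $k_i/\delta_i^6$. Then

$$k^{3/7}\le K_i=\Theta(k\delta_i^4),\qquad K_i'=\Theta(k\delta_i).\tag{4}$$

The matrix $\mathcal M$ stacks independently generated rows for the different rounds. In describing one round we omit the subscript $i$, except on $k_i$. Put
$$\kappa=\log K,\qquad\Lambda=\max(2,\nu-\kappa),\qquad g=4+4\lceil(\log\Lambda)/b\rceil.$$
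Choose a hash $\pi$ and independent sign functions $\sigma_0,\dots,\sigma_{g-1}$. The $K$ cells of depth $\kappa$ are called *buckets*. The round has three kinds of rows.

*Search tests.* Let $\ell_0=0$ and $\ell_{j+1}=\min(\beta,\ell_j+1+\lfloor\ell_j/4\rfloor)$, stopping at $\beta$. Search test $j$ has depth $\kappa+\ell_j$ and signs $\sigma_0$. Its digit $v(n)$ consists of the next $\ell_{j+1}-\ell_j$ bits of $\pi(n)$.

*Code tests.* Greedily choose a code in $[2^b]^g$ with $2^{bg/4}$ words and minimum distance greater than $g/2$. This is possible because a ball of radius $g/2$ has at most $2^g2^{bg/2}\le2^{3bg/4}$ words. Its encoding and nearest-codeword tables have size $2^{O(bg)}=(B\log N)^{O(1)}$.

Divide the $\Lambda$ bits of $\pi(n)$ after the first $\kappa$ into chunks of $bg/4$ bits, padding with zeros, and encode each chunk. For every chunk and every $j\in[g]$, include a digit test of depth $\kappa+\beta$ for symbol $j$ of the codeword, using signs $\sigma_j$.

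*Estimation layer.* Choose a fresh hash and a fresh sign function $\sigma'$. Include the layer of depth $\log K'$ with weights $\sigma'$.

---

**Algorithm 1** Recovery of $\mathbf x$

Initialize $\widehat{\mathbf x}=\mathbf 0$. In each round put $\mathbf r=\mathbf x-\widehat{\mathbf x}$, and compute entries of $\mathcal M\mathbf r=\mathbf y-\mathcal M\widehat{\mathbf x}$ only when needed.

IDENTIFICATION PHASE (for each bucket $u$)

1. Starting from $u$, apply each search test to the current cell, and append its result to the current string.
2. Apply the code tests to the final cell, and decode each chunk.
3. If $u$ followed by the decoded bits and zeros equals $\pi(n)$ for some $n$, declare $n$ a candidate.

ESTIMATION PHASE

4. Estimate $r_n$, for each candidate $n$, by $\sigma'(n)$ times the measurement of its cell in the estimation layer.

PRUNING PHASE

5. Form $\mathbf z$ from the $\lfloor k_i\rfloor$ estimates of largest magnitude, or from all estimates if there are fewer. Set $\widehat{\mathbf x}\leftarrow\widehat{\mathbf x}+\mathbf z$.

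---

In the next two lemmas we condition on the earlier rounds, so that $\mathbf r$ is fixed. We assume that for some $A\subseteq[N]$ and $\rho>0$,

$$|A|\le k_i,\qquad\|\mathbf r_{[N]\setminus A}\|_2\le\rho.\tag{5}$$

### D. Identification

**Lemma 5.** *Under (5), each $n\in A$ with $r_n\ne0$ is a candidate except with probability $O\big(k_i/K+\rho^2/(Kr_n^2)\big)$.*

*Proof.* Put $\omega=\rho^2/(Kr_n^2)$. Let $E_\ell$ be the sum of $r_{n'}^2/r_n^2$ over those $n'\notin A$ in the cell of $n$ at depth $\kappa+\ell$. Then $\mathbb EE_\ell\le2^{1-\ell}\omega$.

Except with probability $2k_i/K$, no other member of $A$ shares a bucket with $n$. Fix a hash with this property. It suffices that all search tests and all decoded chunks are correct on the cells containing $n$.

By Lemma 2, search test $j$ fails with probability at most $80\cdot2^{\ell_j/2}E_{\ell_j}$. The $\ell_j$ are distinct, so the sum of these bounds has mean $O(\omega)$ over $\pi$.

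Each code test fails with probability at most $\eta=20\cdot4^bE_\beta$, independently within a chunk. A chunk is decoded wrongly only if at least $g/4$ of its tests fail, which has probability at most $2^g\eta^{g/4}=(16\eta)^{g/4}$. There are at most $\Lambda$ chunks. If $16\eta\le2^{-b}$, the choice of $g$ gives $\Lambda(16\eta)^{g/4}\le16\eta$. Otherwise $2^{b+4}\eta>1$. In both cases the probability of any wrong chunk is at most $2^{b+4}\eta$. This has mean $O(\omega)$ because $\beta\ge4b$. ∎

### E. Estimation and Pruning

The estimator is one repetition of CountSketch [18], and the exchange argument below follows [5].

**Lemma 6.** *Under (5), with probability $1-O(\delta)$ there is a set $A'$ such that*
$$|A'|\le\delta k_i,\qquad\|(\mathbf r-\mathbf z)_{[N]\setminus A'}\|_2\le(1+3\sqrt\delta)\rho.$$

*Proof.* Let $\theta=\rho\sqrt{\delta/k_i}$. Call $n\in A$ *missed* if $|r_n|>\theta$ and $n$ is not a candidate. By Lemma 5, the expected number missed is $O(\delta^2k_i)$.

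Call a candidate *bad* if its estimate has error greater than $\theta$. The estimation layer is independent of the candidates. By the collision bound and Chebyshev's inequality, each candidate is bad with probability at most
$$2k_i/K'+2\rho^2/(K'\theta^2)=O(\delta^5).$$
There are at most $K$ candidates, so the expected number of bad ones is $O(\delta^2k_i)$. With probability $1-O(\delta)$, the number missed plus twice the number bad is therefore at most $\delta k_i$.

Let $P$ be the set of candidates kept, and $D$ the set of candidates in $A$ that are discarded. If $D$ is nonempty then $|P|\ge|A|$, so there is an injection $\varphi:D\to P\setminus A$. Let $A'$ consist of the missed indices, the bad indices, and those $n\in D$ for which $\varphi(n)$ is bad. For $n\notin A'$,
$$|r_n-z_n|\le\begin{cases}|r_{\varphi(n)}|+2\theta&n\in D,\\ \theta&n\in(A\cup P)\setminus D,\\ |r_n|&n\notin A\cup P.\end{cases}$$
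The entries of $\mathbf r$ on the right have distinct indices outside $A$, and $|A\cup P|\le2k_i$. The triangle inequality bounds the norm by $\rho+2\theta\sqrt{2k_i}\le(1+3\sqrt\delta)\rho$. ∎

**Theorem 2.** *Let $4\le B\le N/k$. There is a scheme whose matrix has integer entries and $O(Bk\log(N/k))$ rows such that, for each $\mathbf x$, with probability at least $0.99$,*
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le2\|\mathbf x-\mathbf x_k\|_2.$$
*The output is $2k$-sparse. The number of entries read and the runtime are, respectively,*
$$O\Big(\frac{k\log(N/k)}{\log B}+k\log\log B\Big)\quad\text{and}\quad O\Big(\frac{k\log(N/k)}{\log B}+k\log\log N\Big).$$
*The scheme uses $O(\log N\,(\log\log N)^2)$ random bits, and tables computable in time $(Bk\log N)^{O(1)}$.*

*Proof. Error.* Initially (5) holds for any $\rho>\|\mathbf x-\mathbf x_k\|_2$. Apply Lemma 6 in each round. After the last round the exceptional set has size less than 1, and so is empty. For small $\delta_0$, the failure probabilities sum to at most $0.005$ and $\prod_i(1+3\sqrt{\delta_i})\le2$. The algorithm does not depend on $\rho$, so we may let $\rho$ decrease to $\|\mathbf x-\mathbf x_k\|_2$. The support of $\widehat{\mathbf x}$ always has size at most $\sum_ik_i\le2k$.

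*Rows, reads and randomness.* Put $J=\log(N/k)/b+\log b$. By (4), $\Lambda_i=O(\log(N/k)+(8/7)^i)$. The number of tests in round $i$ is therefore
$$J_i=O(\Lambda_i/b+\log\beta_i)=O((8/7)^iJ).$$
Since $\delta_i$ decreases doubly exponentially, the number of rows is at most
$$\sum_i(2J_iK_i2^{\beta_i}+K_i')=O(BkJ)=O(Bk\log(N/k)).$$
At most $K_i$ entries are read from each layer of round $i$, giving $O(kJ)$ reads in total. Each round uses $O(\log\log N)$ random functions.

*Runtime.* At the start of a round, distribute the support $\Sigma$ of $\widehat{\mathbf x}$ among the buckets. During each search, maintain the list of members of $\Sigma$ in the current cell. Applying one test of depth $\kappa+\ell$ in all buckets then costs $O(K+Z_\ell)$, where $Z_\ell$ is the total length of the $K$ lists.

However the current cells were selected, Cauchy–Schwarz gives
$$Z_\ell^2\le K\sum_c|\Sigma\cap c|^2,$$
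where $c$ ranges over *all* cells of that depth. The hash is independent of $\Sigma$, so the right side has mean at most $2kK+8k^22^{-\ell}$. Hence
$$\mathbb EZ_\ell=O(k\delta_i^2+k2^{-\ell/2}).$$
The search tests have distinct values of $\ell$, and the code tests have $\ell=\beta_i\ge i$. All tests of round $i$ thus have expected cost
$$O\big(k+k(\delta_i^2+2^{-i/2})J_i\big).$$

Distribution among buckets, estimation, linear-time selection and updating $\widehat{\mathbf x}$ cost $O(k)$ per round. Inverting the multiplier of $\pi$ costs $O(\log\log N)$ per round by Newton iteration. Since $8/7<\sqrt2$, the total expected cost is $O(kJ+k\log\log N)$. Stopping at 200 times this bound adds at most $0.005$ to the failure probability. ∎

**Remark 1.** Pad $\mathbf x$ and apply Theorem 2 with parameters $(2N,2k)$. As in [1, Remark 2], the inequality $\|\mathbf x-\mathbf x_{2k}\|_2\le k^{-1/2}\|\mathbf x-\mathbf x_k\|_1$ gives an $\ell_2/\ell_1$ guarantee. The output is $4k$-sparse, so
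$$\|\mathbf x-\widehat{\mathbf x}\|_1\le\sqrt{5k}\,\|\mathbf x-\widehat{\mathbf x}\|_2+\|\mathbf x-\mathbf x_k\|_1.$$
This gives an $\ell_1/\ell_1$ guarantee with $C=6$.

Combining Theorems 1 and 2 gives the trade-off.

**Corollary 1.** *Let $4\le B\le N/k$ and $\log B=O(\log(N/k)/\log\log N)$, and fix $C\ge6$. For each of the nonuniform $\ell_2/\ell_2$, $\ell_2/\ell_1$ and $\ell_1/\ell_1$ guarantees, the optimal runtime with $O(Bk\log(N/k))$ measurements is*
$$\Theta\Big(\frac{k\log(N/k)}{\log B}\Big).$$

## IV. Binary Variant

Expanding each weight in binary would multiply the cost of a read by about $\log B$ and cancel the gain. We instead express every row of a layer using two binary rows of its own and a small pool of shared rows, which is read once.

**Definition 3.** *A family of subsets (blocks) of a set of points is* $Q$-flexible *if, for every block $c$ and integer $|v|<Q$, there is an integer-valued function $f$ on the points such that $|f|<Q$, the sum of $f$ over $c$ is $v$, and its sum over every other block lies in $\{-1,0,1\}$.*

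**Lemma 7.** *Suppose a $2^\beta$-flexible family has $V$ points and $R$ blocks. Any layer with at most $R$ rows and weights of magnitude less than $2^\beta$ can be replaced by at most $2R+2\beta V$ binary rows. After $O(\beta V)$ initial reads and operations, any measurement of the layer can be computed exactly from two further reads, in time proportional to the size of a block.*

*Proof.* Assign distinct blocks to the rows. For column $n$, let $c(n)$ be the block of its cell, and let $f_n$ be the function given by Definition 3 for $c(n)$ and $w(n)$. For each point $a$ and block $c$, define row vectors by
$$(\mathbf p_a)_n=f_n(a),\qquad(\mathbf q_c)_n=\mathbf 1_{c\ne c(n)}\sum_{a\in c}f_n(a).$$
Row $c$ of the layer is $\sum_{a\in c}\mathbf p_a-\mathbf q_c$. Each $\mathbf q_c$ is a difference of two binary rows. Each $\mathbf p_a$ is a combination of $2\beta$ binary rows with coefficients $\pm2^j$. Compute all the values $\langle\mathbf p_a,\mathbf x\rangle$ initially. ∎

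The first family below is that of Kautz and Singleton [19]. The second uses a greedy construction of large girth, in the tradition of Erdős and Sachs [20].

**Lemma 8.** *Let $\beta\ge16$ and $Q=2^\beta$. A $Q$-flexible family with $KQ$ blocks and $O(K/\beta)$ points can be constructed in time $K^{O(1)}$:*

*(a) with blocks of size $Q$, if $K\ge2^{4\beta}$;*

*(b) with blocks of size 3, if $K\ge2^{9\beta^2}$.*

*Proof.* By negating $f$, it suffices to treat $v\ge0$.

(a) Choose a prime $P$ between $\sqrt{KQ}$ and $2\sqrt{KQ}$. The points are $[Q]\times\mathbb F_P$, and the blocks are the graphs on $[Q]$ of $KQ$ distinct affine functions. There are at most $2K/\sqrt Q=O(K/\beta)$ points. Two blocks share at most one point, so we may take $f$ to be the indicator of any $v$ points of $c$.

(b) Take $V=\lceil K/\beta\rceil$ points and put $\gamma=6\beta Q\le2^{2\beta}$. Repeatedly add a block of three points that have degree less than $\gamma$ and pairwise distance greater than $4\beta$ in the current point–block incidence graph.

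While there are fewer than $KQ$ blocks, more than $V/2$ points have degree less than $\gamma$. A ball of radius $4\beta$ contains at most $\gamma^{4\beta+1}\le V/4$ vertices. We can therefore continue until there are $KQ$ blocks. The resulting graph has no cycle of length at most $4\beta$.

Given $c$ and $v$, choose $a\in c$ and delete the vertex $c$ from the graph. At points whose distance from $a$ is $2j$, set
$$f=(-1)^j\lfloor v/2^j\rfloor,$$
and set $f=0$ at unreachable points. This vanishes for $j\ge\beta$. The other two points of $c$ are at distance at least $2\beta$, so the sum over $c$ is $v$.

For any other block, let $2j$ be the least distance from $a$ of its points. If $j\ge\beta$, the sum is zero. Otherwise exactly one point is at distance $2j$, since two would give a cycle of length at most $4j+2$. The other two are at distance $2j+2$, and the sum is
$$\pm\big(\lfloor v/2^j\rfloor-2\lfloor v/2^{j+1}\rfloor\big)\in\{-1,0,1\}.\qquad∎$$

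**Theorem 3.** *Let $4\le B\le N/k$. There are two schemes with binary matrices that have the error guarantee and the bounds on rows, random bits and tables of Theorem 2. The first reads*
$$O\Big(\frac{k\log(N/k)}{\min(\log B,\log2k)}+k\log\log B\Big)$$
*entries. The second has runtime*
$$O\Big(\frac{k\log(N/k)}{\min(\log B,\sqrt{\log2k})}+k\log\log N\Big).$$
*Conversely, every binary scheme with $O(Bk\log(N/k))$ rows and guarantee (1), with $C$ fixed, needs $\Omega(k\log(N/k)/\min(\log B,\log2k))$ reads.*

*Proof.* For $k$ below an absolute constant, apply Theorem 2 with $B=4$. The weights are then bounded, and we expand their positive and negative parts in binary.

For larger $k$, apply Theorem 2 with $B$ replaced by $\min(B,k^{1/10})$ for the first scheme, and by $\min(B,2^{\sqrt{\log k}/5})$ for the second. We have $K_i\ge k^{3/7}$ and $\beta_i=4b+O(\log\log k)$, so Lemma 8(a) or 8(b), respectively, applies in every round.

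Apply Lemma 7 to each layer of the search and code tests. A layer of round $i$ still needs $O(K_i2^{\beta_i})$ rows and $O(K_i)$ reads. In case (b), the additional time per layer is also $O(K_i)$. Each estimation row is a difference of two binary rows. All original measurements are reproduced exactly, so the analysis of Theorem 2 carries over.

For the converse, let $\mathbf x$ be a uniformly random binary vector of weight $k$. Guarantee (1) requires exact recovery, and each measurement takes at most $k+1$ values. Fixing the scheme's choices gives $(k+1)^t\ge\frac12\binom Nk$, so $t=\Omega(k\log(N/k)/\log2k)$. Combine this with Theorem 1. ∎

## V. Column-Sparse Variant

The number of nonzero entries in a column is the number of measurements that change when one coordinate of $\mathbf x$ is updated. It obeys a corresponding lower bound.

**Theorem 4.** *Suppose a scheme with a nonuniform $\ell_p/\ell_q$ guarantee has $m$ rows and at most $d\ge1$ nonzero entries in each column. Then (3) holds with $t=\min(kd,m)$, even if the whole sketch is read. In particular, for fixed $C$, if $B\ge4$ and $m\le Bk\log(N/k)$, then $d=\Omega(\log(N/k)/\log B)$.*

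*Proof.* The case $t=m$ follows from Theorem 1, so let $t=kd<m$. Take $\mathbf x=X+W$ as in Section III-B.

The Lévy measure of $L_\tau$ is $\tau(2\pi)^{-1/2}u^{-3/2}\,du$ [15]. Splitting it at $\lambda$ writes $X=U+U'$ with $U,U'$ independent and nonnegative, where $U$ collects the jumps exceeding $\lambda$. The support $S$ of $U$ satisfies the hypotheses of Lemma 4, with $\mu=1-\exp(-\tau\sqrt{2/(\pi\lambda)})$. Fix the scheme's choices as in that lemma. Since $t\ge k$, by data processing it suffices to prove
$$I(U;\mathcal M(U+W))\le8t\ln(em/t).$$

Let $T$ be the set of rows in which some column indexed by $S$ is nonzero. Then $\mathbb E|T|\le t$. Subadditivity and concavity of entropy give $H(T)\le t\ln(em/t)$.

Let $U_0=U,U_1,U_2,\dots$ be independent and identically distributed conditional on $T$, and independent of $W$. Put
$$r=1+\lfloor\log(m/t)\rfloor,\qquad Z=\sum_{j\ge0}4^{-j}U_j,\qquad G=\sum_{j\ge r}4^{-j}U_j.$$
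These series converge almost surely and have finite moments of order $1/4$. As in Lemma 3, the chain rule and data processing give

$$I(U;\mathcal M(U+W))\le H(T)+I(G;\mathcal M(W+G)\mid T)+I(U;\mathcal M(U+G)\mid T).\tag{6}$$

By the chain rule over the $U_j$, the second term is at most
$$\sum_{j\ge r}I(U_j;\mathcal M(W+4^{-j}U_j)\mid T).$$
Dropping the conditioning cannot decrease a summand, because $W$ is independent of $(U_j,T)$. Replacing $U_j$ by $X=U+U'$ cannot decrease it either, because adding an independent vector does not decrease differential entropy (taken in the column space of $\mathcal M$). Lemma 1 now bounds the sum by $\sum_{j\ge r}2m2^{-j}\le4t$.

For the third term, fix $T$. All the vectors $\mathcal MU_j$ lie in $\mathbb R^T$. Let $\Gamma$ be an independent standard Gaussian in that space, and let $\varepsilon>0$. Since $Z$ is $U+G$ plus an independent vector,
$$h(\mathcal M(U+G)+\varepsilon\Gamma)\le h(\mathcal MZ+\varepsilon\Gamma).$$
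Since $G$ has the law of $4^{-r}Z$,
$$h(\mathcal MG+\varepsilon\Gamma)=h(\mathcal MZ+4^r\varepsilon\Gamma)-r|T|\ln4\ge h(\mathcal MZ+\varepsilon\Gamma)-r|T|\ln4.$$
Subtracting gives $I(U;\mathcal M(U+G)+\varepsilon\Gamma)\le r|T|\ln4$. Let $\varepsilon\to0$, use lower semicontinuity of mutual information, and average over $T$. The third term is at most $rt\ln4$.

The right side of (6) is therefore at most $t\ln(em/t)+4t+rt\ln4\le8t\ln(em/t)$. ∎

## VI. Conclusion and Further Research

In the range of Corollary 1, multiplying the optimal number of measurements by $B$ divides the optimal runtime by $\Theta(\log B)$.

Two questions remain open. The first is the optimal runtime when the additive term $k\log\log N$ dominates. This includes unrestricted $m$, which is closely related to adaptive sparse recovery [8], [9]. The second is whether $\sqrt{\log2k}$ can be replaced by $\log2k$ in the runtime of Theorem 3, as it can for the number of reads.
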